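# Fast Rates for Offline Reinforcement Learning under Partial Coverage: Model Classes Suffice, Bellman Completeness Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an action gap or a margin speeds up offline reinforcement learning (RL) with general function approximation when the data cover only optimal behavior. For general model classes, we determine the minimax rate. Our algorithm has two steps: (1) build a likelihood confidence set, and (2) repeatedly replace a reference policy by one that is at least as good in every model of the set, admitting less well-covered policies in each round. With $N$ episodes, horizon $H$, optimal-policy concentrability $C^\star$, per-step bracketing number $\mathcal N$ and margin exponent $\beta$, its suboptimality is of order $(C^\star H\log(H\mathcal N)/N)^{(\beta+1)/(\beta+2)}$. Under a gap $\Delta$ it is of order $C^\star H\log(H\mathcal N)/(N\Delta)$. The algorithm knows neither the coverage nor the margin, and it competes with every covered policy at the usual rate. We prove matching lower bounds and show that pessimism with a fixed reference misses these rates. For Bellman-complete value classes the answer is negative: even with a constant gap, constant coverage and trajectory data, no algorithm improves on $N^{-1/2}$.

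## 1 Introduction

In offline RL, an agent must choose a policy from previously collected data. Such data rarely cover every action, so modern algorithms use pessimism and ask only that a good policy be covered (Rashidinejad et al., 2021; Xie et al., 2021; Uehara and Sun, 2022). Their suboptimality decays as $N^{-1/2}$. This rate is forced by instances in which good and bad actions have nearly equal values. When the values are separated by a gap, or more generally satisfy a margin condition, one hopes for rates as fast as $1/N$.

This work asks whether fast rates are compatible with partial coverage. They are known under uniform coverage (Hu et al., 2021), and under partial coverage for tabular and linear problems (Wang et al., 2022; Nguyen-Tang et al., 2023). The latter analyses use a confidence interval at each state-action pair. General function classes do not supply useful intervals of this kind, since their estimation error is controlled only on average over the data.

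Our starting point is an idea from offline preference-based RL. Preferences reveal only reward differences, so Zhan et al. (2023) evaluate each policy relative to a reference, over a likelihood confidence set. They observe that their concentrability coefficient vanishes when the reference equals the target. We use this effect in ordinary offline RL. A value *difference* between nearby policies can be estimated far more accurately than either value, so a learner gains by moving its reference toward the optimum. Our contributions are the following.

- We give an algorithm for general model classes that updates its reference policy through increasing levels of uncertainty. Its error against a covered target is governed by the *product* of the statistical error and the distance from the target to a reference (Theorem 1).
- We derive fast rates under a margin and prove that they are minimax optimal, up to universal constants, in the sample size, coverage, horizon, class size and margin (Theorems 2 and 3).
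- We show that the rate remains $N^{-1/2}$ under a constant gap if pessimism uses a fixed reference, or if only one of several optimal policies is covered (Propositions 1 and 2).
- We prove that fast rates are impossible with Bellman-complete value classes of logarithmic complexity (Theorem 4).

## 2 Related Work

**Fast rates in offline RL.** The closest results are those of Wang et al. (2022) for tabular problems and Nguyen-Tang et al. (2023) for linear and linear mixture problems. Both obtain $1/N$ rates under a hard gap. We compare the bounds in Section 4.

With general function approximation, Chen and Jiang (2022), Uehara et al. (2023) and Liu et al. (2026) use a gap or margin to make learning possible under weak assumptions, rather than to improve on $N^{-1/2}$. Under Bellman completeness, Liu et al. prove a sample-size lower bound of order $1/(\epsilon\Delta^2)$ for accuracy $\epsilon$. This leaves room for a $1/N$ rate, which Theorem 4 excludes.

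Other fast rates concern different settings. Zhan et al. (2023) use a margin when the feedback compares optimal Q-values and alternative actions are covered. Wang et al. (2025) obtain $1/N$ rates when the target's return has zero variance, and Hao et al. (2026) study a KL-regularized objective.

**Pessimism relative to a reference.** Besides Zhan et al. (2023), worst-case improvement over a baseline appears in Petrik et al. (2016), Cheng et al. (2022) and Xie et al. (2022). The last paper shows that repeating this operation gains nothing, because its output is already a fixed point. Our iteration makes progress because the admissible policy set grows between rounds. Scanning nested sets is in the spirit of Lepski (1991), and converting a margin into a bound on disagreement goes back to Mammen and Tsybakov (1999).

## 3 Preliminaries

**Markov decision processes.** The state space $\mathcal S$ is countable, the action space $\mathcal A$ is finite, and the initial distribution $\rho$ is known. A model $M=(M_h)_{h=1}^H$ specifies the law $M_h(r,s'\mid s,a)$ of the reward and next state. Rewards take values in a countable subset of $[0,1]$.

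Except in Section 5, the total reward under the true model $M^\star$ is at most one. For a trajectory $\tau$, put $R(\tau)=\min\{1,\sum_h r_h\}$. Policies may be randomized and history dependent. We write $\mathbb P^\pi_M$ for the trajectory law and $J(\pi;M)=\mathbb E^\pi_M[R(\tau)]$, and we omit $M$ when it equals $M^\star$. The law of $(s_h,a_h)$ under $\mathbb P^\pi$ is $d_h^\pi$.

Let $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. Telescoping gives
$$
\mathrm{Sub}(\pi):=\max_{\pi'}J(\pi')-J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Delta_h(s_h,a_h).\tag{1}
$$
Let $\Delta_h(s)$ be the smallest positive value of $\Delta_h(s,\cdot)$, or $\infty$ if there is none.

**Offline data.** For each $h$, the dataset $\mathcal D$ contains $N$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu_h$ and $(r,s')\sim M_h^\star(\cdot\mid s,a)$. The distributions $\mu_h$ are unknown. Dependence across steps is allowed, so $N$ independent trajectories are a special case.

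**General function approximation.** The learner is given classes $\mathcal G_1,\dots,\mathcal G_H$ of kernels.

**Assumption 1 (Realizability).** $M_h^\star\in\mathcal G_h$ for every $h$.

A bracket is a pair of functions $g^1\le g^2$, and its width is $\sup_{s,a}\|g^2(\cdot\mid s,a)-g^1(\cdot\mid s,a)\|_1$. Let $\mathcal N$ be the largest, over $h$, of the minimum number of brackets of width at most $1/N$ that cover $\mathcal G_h$. For finite classes, $\mathcal N\le\max_h|\mathcal G_h|$.

**Hellinger distance.** We write $\mathsf D(p,q)=\|\sqrt p-\sqrt q\|_2$. This is a metric bounded by $\sqrt2$. It satisfies $\mathsf D^2/2\le\mathrm{TV}\le\mathsf D$, and $\mathsf D^2$ is subadditive over products. We also use $\mathsf D^2(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+\eta))\le4\eta^2$.

## 4 Fast Rates with Model Classes

### 4.1 Algorithm

Algorithm 1, called RATCHET, has two steps.

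**Confidence set and policy uncertainty (Lines 2–3).** We retain the models whose likelihood is nearly maximal. The uncertainty $u(\pi)$ is the largest disagreement among these models about the trajectory law of $\pi$. It does not require knowledge of $\mu_h$.

**Reference updates (Line 4).** Each round doubles the permitted uncertainty. A new policy must be at least as good as the current reference in every retained model. Among such policies, we take the best under one fixed retained model.

> **Algorithm 1: RATCHET**
>
> 1. **Input:** dataset $\mathcal D$ and radius $\zeta$.
> 2. **Confidence set:** with $\ell_h$ the log-likelihood of the step-$h$ data, set
> $$\mathcal V=\prod_{h=1}^H\Big\{M_h\in\mathcal G_h:\ \ell_h(M_h)\ge\sup_{\mathcal G_h}\ell_h-\zeta\Big\},$$
> and fix any $\widehat M\in\mathcal V$.
> 3. **Uncertainty levels:** define $u(\pi)=\sup_{M,M'\in\mathcal V}\mathsf D(\mathbb P_M^\pi,\mathbb P_{M'}^\pi)$. Choose $\pi_0\in\arg\min_\pi u(\pi)$ and put $t_k=2^k\max\{u(\pi_0),N^{-1/2}\}$.
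> 4. **Reference updates:** for $k=1,\dots,K:=\lceil\frac12\log_2(2N)\rceil$, let $\pi_k$ maximize $J(\pi;\widehat M)$ subject to
> $$u(\pi)\le t_k,\qquad \inf_{M\in\mathcal V}\big[J(\pi;M)-J(\pi_{k-1};M)\big]\ge0.$$
> 5. **Return** $\widehat\pi=\pi_K$.

**Remark 1 (The optimization steps).** Line 4 is feasible because $\pi_{k-1}$ satisfies both constraints. The policy space is a countable product of simplices and is compact. By Scheffé's lemma, each $J(\cdot;M)$ is continuous and $u$ is lower semicontinuous, so the optima in Lines 3–4 are attained. Our guarantees are statistical, and we make no claim of computational efficiency.

### 4.2 Analysis

We measure coverage by a Hellinger version of the coefficient of Uehara and Sun (2022).

**Definition 1 (Concentrability).** With the convention $0/0=0$, let
$$
C(\pi)=\max\left\{1,\ \max_h\sup_{M_h\in\mathcal G_h}
\frac{\mathbb E_{d_h^\pi}\,\mathsf D^2\big(M_h(\cdot\mid s,a),M_h^\star(\cdot\mid s,a)\big)}
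{\mathbb E_{\mu_h}\,\mathsf D^2\big(M_h(\cdot\mid s,a),M_h^\star(\cdot\mid s,a)\big)}\right\}.
$$
Let $C^\star$ be the supremum of $C(\pi)$ over optimal policies.

We always have $C(\pi)\le\max_h\|d_h^\pi/\mu_h\|_\infty$. When optimal actions are unique, $C^\star$ concerns a single policy. When there are ties, it concerns all optimal policies, as in Wang et al. (2022). Proposition 2 shows that covering just one of them is not enough.

**Theorem 1.** *Let $\delta\in(0,1)$, $\zeta=2+2\log(H\mathcal N/\delta)$ and $\varepsilon_C=\sqrt{CH\zeta/N}$. Under Assumption 1, the following holds with probability at least $1-\delta$. For every $C\ge1$ there is a round $k=k(C)$ such that every policy $\pi$ with $C(\pi)\le C$ satisfies*
$$
J(\pi)-J(\widehat\pi)\le J(\pi)-J(\pi_k)\le c_1\varepsilon_C\min\big\{1,\ \mathsf D(\mathbb P^\pi,\mathbb P^{\pi_k})+\varepsilon_C\big\},\tag{2}
$$
*where $c_1\geq 1$ is a universal constant.*

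The first term in the minimum gives the usual $N^{-1/2}$ guarantee against every covered policy, whether or not an optimal policy is covered. The second term improves when the target is near the reference. A margin ensures that a good reference is near an optimal policy.

**Assumption 2 (Margin).** There are $\alpha_0\in(0,1]$ and $\beta\in(0,\infty]$ such that every optimal policy $\pi^\star$ satisfies
$$
\mathbb P^{\pi^\star}\Big(\min_h\Delta_h(s_h)<\alpha\Big)\le(\alpha/\alpha_0)^\beta\qquad\text{for all }\alpha>0.
$$
For $\beta=\infty$, this means that $\min_h\Delta_h(s_h)\ge\alpha_0$ almost surely.

The assumption restricts only the true model, and only along optimal trajectories. Define
$$
\Psi(\varepsilon)=\min\Big\{1,\ \varepsilon,\ \alpha_0(\varepsilon/\alpha_0)^{\frac{2\beta+2}{\beta+2}}\Big\}.
$$
Throughout, exponents take their limiting values at $\beta=\infty$.

**Theorem 2.** *Under Assumptions 1 and 2, with $\zeta$ as in Theorem 1, with probability at least $1-\delta$,*
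$$
\mathrm{Sub}(\widehat\pi)\le c_2\,\Psi\Big(\sqrt{C^\star H\zeta/N}\Big),
$$
*where $c_2$ is a universal constant. In particular, if all positive gaps are at least $\Delta\in(0,1]$, then $\mathrm{Sub}(\widehat\pi)\le c_2C^\star H\zeta/(N\Delta)$.*

The algorithm does not use $C^\star$, $\alpha_0$ or $\beta$. Every positive $\beta$ gives a rate faster than $N^{-1/2}$.

**Comparison with Nguyen-Tang et al. (2023).** Consider a linear mixture model with known rewards and transitions $\langle\phi(s'\mid s,a),\theta_h\rangle$, where $\theta_h\in\mathbb R^d$. Suppose that $\|\theta_h\|_\infty$ and $\sum_{s'}\|\phi(s'\mid s,a)\|_1$ are at most $B\ge2$. A grid on $\theta_h$ gives $\log\mathcal N=O(d\log(BN))$. After rescaling to per-step rewards in $[0,1]$, Theorem 2 gives
$$
\mathrm{Sub}(\widehat\pi)=\widetilde O\Big(\frac{dH^3C^\star}{N\Delta}\Big).
$$
Their bound for linear mixtures is $\widetilde O(d^2H^5\kappa^3/(N\Delta))$, where $\kappa$ is their coverage coefficient. Their analysis permits adaptively collected data, which ours does not. It also requires the support of the behavior policy to be known.

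**Remark 2 (Safe improvement).** One may replace $\pi_0$ by any baseline policy. The same proof then gives $J(\widehat\pi)\ge J(\pi_0)$, together with (2) for every $C\ge C(\pi_0)$.

### 4.3 Discussion of the Rate and the Assumptions

We first show that Theorem 2 cannot be improved.

**Theorem 3.** *Fix integers $N,L\ge1$ and $H\ge2$, and let $C\ge4$, $\alpha_0\in(0,1/8]$ and $\beta\in(0,\infty]$. There are classes with $|\mathcal G_h|\le2^L$, on $L+3$ states and two actions, and a behavior policy with the following properties.*

1. *Every model in $\prod_h\mathcal G_h$ satisfies Assumption 2 and has $d_h^\pi\le C\mu_h$ for all $\pi$ and $h$.*
2. *For every learner given $N$ trajectories, there is a model in $\prod_h\mathcal G_h$ under which*
$$
\Pr\Big(\mathrm{Sub}(\widehat\pi)\ge\tfrac1{3200}\Psi\big(\sqrt{CHL/N}\big)\Big)\ge\tfrac17.
$$

When $2^L\ge H$ and $\delta=1/10$, we have $\zeta=O(L)$. Theorems 2 and 3 then agree up to a universal constant.

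The construction is tabular, with known rewards in $[0,1/H]$. Rescale these to $[0,1]$ and write $S=L+3$. Reaching accuracy $\epsilon\lesssim\Delta$ then requires $\Omega(H^3SC/(\epsilon\Delta))$ trajectories. This improves the lower bound of Wang et al. (2022) by a factor of $H$. It matches the first term of their upper bound $\widetilde O(H^3SC/(\epsilon\Delta)+H/P)$, where $P$ is the smallest data probability of an optimally visited pair. Our general upper bound does not improve their tabular upper bounds, because it pays for the full transition class.

Next we show why the reference must move. With a fixed reference, pessimistic planning returns a maximizer of
$$
\inf_{M\in\mathcal V}\big[J(\pi;M)-J(\pi_{\mathrm{ref}};M)\big].\tag{3}
$$

**Proposition 1.** *For every $N\ge10$ there are four models with $H=1$ and a behavior policy with the following property. For every $\zeta\ge1$ and every data-independent $\pi_{\mathrm{ref}}$, one of the models has gap $1/2$ and $C^\star\le2$, and under it the maximizer of (3) has suboptimality $1/(64\sqrt N)$ with probability at least $1/2$. The same holds if the reference term is omitted.*

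Finally, ties make the coverage requirement stronger.

**Proposition 2.** *For every $N$ there are two models with $H=2$ and a behavior policy such that, in each model, all positive gaps equal $1/4$ and some optimal policy has density ratio at most $2$. Every learner has expected suboptimality at least $1/(64\sqrt N)$ on one of them.*

## 5 Bellman-Complete Value Classes

We now replace the model classes by value classes $\mathcal F_h$ and a class $\Pi$ of deterministic Markov policies. In this section each reward lies in $[0,1]$ and the return is $\sum_hr_h$. Dividing by $H$ recovers the earlier normalization. Define
$$
(\mathcal T_h^\pi f)(s,a)=\mathbb E\big[r+f(s',\pi_{h+1}(s'))\mid s,a\big],\qquad
(\mathcal T_hf)(s,a)=\mathbb E\big[r+\max_{a'}f(s',a')\mid s,a\big].
$$

**Assumption 3 (Bellman completeness).** The class $\Pi$ contains an optimal policy. With $\mathcal F_{H+1}=\{0\}$, both $\mathcal T_hf$ and $\mathcal T_h^\pi f$ belong to $\mathcal F_h$ for all $h$, $f\in\mathcal F_{h+1}$ and $\pi\in\Pi$.

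This implies realizability of $Q^\star$ and of $Q^\pi$ for every $\pi\in\Pi$. It includes the finite-horizon form of the conditions under which Xie et al. (2021) obtain the rate $N^{-1/2}$ without a gap.

**Theorem 4.** *For every $N$ there are a family of two-action MDPs with $H=2+\lceil\log_2(100N)\rceil$, a common Markov behavior policy, and common classes with $|\mathcal F_h|,|\Pi|\le\lceil20\sqrt N\rceil$, such that in every MDP of the family:*

1. *Assumption 3 holds;*
2. *the optimal action is unique at every state, with gap at least $1/3$;*
3. *$d_h^{\pi^\star}\le4\mu_h$ for every $h$.*

*Every learner given $N$ complete trajectories has, on some MDP of the family,*
$$
\mathbb E\,\mathrm{Sub}(\widehat\pi)\ge\frac1{200\sqrt N}.
$$
*The learner may know the family and the behavior policy, and may output any randomized history-dependent policy.*

Here $H$, $\log|\mathcal F_h|$ and $\log|\Pi|$ are $O(\log N)$, while the gap and coverage are constants. Hence no guarantee that is polynomial in these quantities can decay as $N^{-1/2-\nu}$ for any $\nu>0$.

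In the construction, a special group of states has probability about $N^{-1/2}$ and requires a different action from the other groups. Rewards identify this group too slowly. The transitions would identify it, but only together with hidden labels on earlier states. A model class with small $\log\mathcal N$ would allow those labels to be learned. We arrange that all Bellman backups are independent of the labels, so a small complete value class reveals nothing about them.

Hidden labels were used by Foster et al. (2022), and were extended to trajectory data by Jia et al. (2024) and Liu et al. (2026). The new ingredient is the last layer, which combines exact completeness with a constant gap and a loss of order $N^{-1/2}$.

## 6 Conclusions

We determined the minimax rate of model-based offline RL under a margin and optimal-policy coverage. The rate is attained adaptively by moving the reference policy through increasing levels of uncertainty, while pessimism with a fixed reference fails to attain it. Bellman-complete value classes do not admit a corresponding improvement, even with a constant gap.

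## A Proof of Theorem 1

We first bound the uncertainty of covered policies and then analyze the reference updates. Write $e_h^M(s,a)=\mathsf D^2(M_h(\cdot\mid s,a),M_h^\star(\cdot\mid s,a))$.

**Step 1: Covered policies have small uncertainty.** We use two known facts: a likelihood bound (see van de Geer, 2000) and a Hellinger chain rule (Jayram, 2009; Foster et al., 2024). Sections A.1 and A.2 prove them with the constants used here.

**Lemma 1.** *With probability at least $1-\delta$, we have $M^\star\in\mathcal V$ and $\mathbb E_{\mu_h}e_h^M\le4\zeta/N$ for all $M\in\mathcal V$ and all $h$.*

**Lemma 2.** *For all $\pi$ and $M$, $\mathsf D^2(\mathbb P_M^\pi,\mathbb P^\pi)\le8\sum_h\mathbb E_{d_h^\pi}e_h^M$.*

Work on the event of Lemma 1. By Definition 1, Lemma 2 and the triangle inequality, every $\pi$ with $C(\pi)\le C$ satisfies
$$
u(\pi)\le2\sqrt{32CH\zeta/N}\le12\varepsilon_C.\tag{4}
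$$

**Step 2: Value differences have a smaller error.** The following lemma, proved in Section A.3, is the source of the fast rate.

**Lemma 3.** *Suppose that $\mathsf D(\mathbb P_M^\pi,\mathbb P_{M'}^\pi)$ and $\mathsf D(\mathbb P_M^{\pi'},\mathbb P_{M'}^{\pi'})$ are at most $t$. Let $d=\mathsf D(\mathbb P_M^\pi,\mathbb P_M^{\pi'})$. Then*
$$
\big|[J(\pi;M)-J(\pi';M)]-[J(\pi;M')-J(\pi';M')]\big|\le\min\{3t,\ 2t(d+t)\}.
$$

**Step 3: Analysis of the updates.** Since $M^\star\in\mathcal V$, Line 4 gives $J(\pi_0)\le\dots\le J(\pi_K)$. This proves the first inequality of (2).

Fix $C$. We may assume that some policy has $C(\pi)\le C$. By (4), the choice of $\pi_0$ and $N^{-1/2}\le\varepsilon_C$, we have $t_0\le12\varepsilon_C$.

Let $k$ be the smallest index in $\{1,\dots,K\}$ with $t_k\ge\min\{12\varepsilon_C,\sqrt2\}$. It exists because $t_K\ge\sqrt2$. Moreover, $t_k=2t_{k-1}\le24\varepsilon_C$.

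Take any $\pi$ with $C(\pi)\le C$, so that $u(\pi)\le t_k$. We claim that some $M\in\mathcal V$ satisfies $J(\pi;M)\le J(\pi_k;M)$. Otherwise,
$$
J(\pi;M)>J(\pi_k;M)\ge J(\pi_{k-1};M)\qquad\text{for every }M\in\mathcal V.
$$
Then $\pi$ would be feasible in round $k$ and strictly better than $\pi_k$ under $\widehat M$, which is a contradiction.

Apply Lemma 3 to $\pi,\pi_k$, the true model, and this $M$:
$$
\begin{aligned}
J(\pi)-J(\pi_k)&\le[J(\pi)-J(\pi_k)]-[J(\pi;M)-J(\pi_k;M)]\\
&\le\min\big\{3t_k,\ 2t_k\big(\mathsf D(\mathbb P^\pi,\mathbb P^{\pi_k})+t_k\big)\big\}.
\end{aligned}
$$
Since $t_k\le24\varepsilon_C$, this proves (2) with $c_1=1152$. ∎

### A.1 Proof of Lemma 1

Let $g$ be the upper function of a bracket in a minimal cover of $\mathcal G_h$, and put $A_g=\mathbb E_{\mu_h}\sum_{r,s'}\sqrt{gM_h^\star}$. The product of $\sqrt{g/M_h^\star}$ over the $N$ samples has expectation $A_g^N$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
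$$
\sum_{\text{samples}}\log\frac g{M_h^\star}\le2N(A_g-1)+2\log\frac{H\mathcal N}\delta
$$
for all $h$ and $g$. Here we used $\log A_g\le A_g-1$.

Let $M_h$ belong to this bracket. At each $(s,a)$, we have $\|\sqrt g-\sqrt{M_h}\|_2^2\le\|g-M_h\|_1\le1/N$. Hence $\|\sqrt g-\sqrt{M_h^\star}\|_2^2\ge e_h^M/2-1/N$, and
$$
2(A_g-1)=\mathbb E_{\mu_h}\Big[\|g\|_1-1-\|\sqrt g-\sqrt{M_h^\star}\|_2^2\Big]\le\frac2N-\frac12\mathbb E_{\mu_h}e_h^M.
$$
Since $M_h\le g$, it follows that
$$
\ell_h(M_h)-\ell_h(M_h^\star)\le\zeta-\frac N2\mathbb E_{\mu_h}e_h^M\qquad\text{for all }M_h\in\mathcal G_h.
$$
The right side is at most $\zeta$, so $M^\star\in\mathcal V$. For $M\in\mathcal V$ the left side is at least $-\zeta$, which gives the second claim. ∎

### A.2 Proof of Lemma 2

Take expectations under $\mathbb P^\pi$. Let $Z_0=1$ and
$$
Z_h=\prod_{j\le h}\sqrt{\frac{M_j(r_j,s_{j+1}\mid s_j,a_j)}{M_j^\star(r_j,s_{j+1}\mid s_j,a_j)}}.
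$$
Then $\mathsf D^2(\mathbb P_M^\pi,\mathbb P^\pi)=2(1-\mathbb EZ_H)$, and $Z_h^2$ is a supermartingale. Given the history through $a_h$, the mean of $Z_{h-1}-Z_h$ is $Z_{h-1}e_h^M(s_h,a_h)/2$.

Let $T$ be the first $h$ with $Z_h\ge3$, or $H$ if there is none. Summing the increments up to $T$ gives
$$
1-\mathbb EZ_T\le\tfrac32\sum_h\mathbb E_{d_h^\pi}e_h^M.
$$
For $z\ge3$ we have $z\le\frac34(z-1)^2$. Together with $\mathbb EZ_T^2\le1$, this yields
$$
\mathbb E[Z_T-Z_H]\le\mathbb E[Z_T\mathbf 1\{Z_T\ge3\}]\le\tfrac34\mathbb E(Z_T-1)^2\le\tfrac32(1-\mathbb EZ_T).
$$
Thus $2(1-\mathbb EZ_H)\le5(1-\mathbb EZ_T)\le\frac{15}2\sum_h\mathbb E_{d_h^\pi}e_h^M$. ∎

### A.3 Proof of Lemma 3

Factor $\mathbb P_M^\pi(\tau)=\pi(\tau)M(\tau)$. Here $\pi(\tau)$ is the product of the action probabilities, and $M(\tau)$ is the product of $\rho(s_1)$ and the kernel probabilities. Constants cancel from value differences, so the quantity to be bounded is
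$$
\Big|\sum_\tau\big(R-\tfrac12\big)(\pi-\pi')(M-M')\Big|.
$$
Write $(\pi-\pi')(M-M')=XY$, where
$$
X=(\sqrt\pi-\sqrt{\pi'})(\sqrt M+\sqrt{M'}),\qquad Y=(\sqrt\pi+\sqrt{\pi'})(\sqrt M-\sqrt{M'}).
$$
Let $d'=\mathsf D(\mathbb P_{M'}^\pi,\mathbb P_{M'}^{\pi'})$. The triangle inequality gives $\|X\|_2\le d+d'$ and $\|Y\|_2\le2t$. Since $|R-\frac12|\le\frac12$, Cauchy–Schwarz bounds the quantity by $t(d+d')$. Finally, $d'\le d+2t$ and $d+d'\le2\sqrt2<3$. ∎

## B Proof of Theorem 2

The margin enters through a first-deviation coupling, of the kind used by Ross and Bagnell (2010).

**Lemma 4.** *Under Assumption 2, for every policy $\pi$ there is an optimal policy $\pi^\circ$ with*
$$
\mathsf D^2(\mathbb P^\pi,\mathbb P^{\pi^\circ})\le4\big(\mathrm{Sub}(\pi)/\alpha_0\big)^{\beta/(\beta+1)}.
$$

We may assume $C^\star<\infty$. Work on the event of Theorem 1, and put
$$
k=k(C^\star),\quad \varepsilon=\varepsilon_{C^\star},\quad x=\frac{\mathrm{Sub}(\pi_k)}{\alpha_0},\quad y=\frac\varepsilon{\alpha_0},\quad b=\frac\beta{2\beta+2}.
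$$
Theorem 1 gives $\mathrm{Sub}(\widehat\pi)\le\mathrm{Sub}(\pi_k)\le\min\{1,c_1\varepsilon\}$. If $y\ge1$, then $\Psi(\varepsilon)=\min\{1,\varepsilon\}$ and we are done.

Suppose $y<1$. Apply Lemma 4 to $\pi_k$. The resulting policy has $C(\pi^\circ)\le C^\star$, so (2) applies to it. Using $\alpha_0\le1$, we obtain
$$
x\le2c_1yx^b+c_1y^2.
$$
One of the two terms is at least $x/2$. Since $1/(1-b)=(2\beta+2)/(\beta+2)\le2$,
$$
x\le\max\big\{(4c_1y)^{1/(1-b)},\ 2c_1y^2\big\}\le16c_1^2\,y^{\frac{2\beta+2}{\beta+2}}.
$$
This proves the theorem with $c_2=16c_1^2$. ∎

### B.1 Proof of Lemma 4

If $\pi$ is optimal, take $\pi^\circ=\pi$. Otherwise, let $\pi^\circ$ draw an action from $\pi$ at each history and replace it by a fixed optimal action whenever it is suboptimal. By (1), $\pi^\circ$ is optimal.

Couple the two trajectories until the first step $T$ at which $\pi$ draws a suboptimal action, with $T=\infty$ if there is none. Let $p=\Pr(T\le H)$. Then $\mathsf D^2\le2\,\mathrm{TV}\le2p$.

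On $\{T\le H\}$, the state $s_T$ belongs to both trajectories. For finite $\beta$, (1) and Assumption 2 therefore give
$$
\mathrm{Sub}(\pi)\ge\alpha\Pr\big(T\le H,\ \Delta_T(s_T)\ge\alpha\big)\ge\alpha\big(p-(\alpha/\alpha_0)^\beta\big).
$$
Choosing $\alpha=\alpha_0(\mathrm{Sub}(\pi)/\alpha_0)^{1/(\beta+1)}$ gives $p\le2(\mathrm{Sub}(\pi)/\alpha_0)^{\beta/(\beta+1)}$. For $\beta=\infty$, we have $\mathrm{Sub}(\pi)\ge\alpha_0p$ directly. ∎

## C Proofs of the Model-Based Lower Bounds

### C.1 Proof of Theorem 3

**Step 1: Construction.** Let $H_0=\lfloor H/2\rfloor$, $m=H_0L\ge HL/3$ and $v=(H-H_0)/H\ge1/2$. We choose $\lambda\in(0,1]$ and $\gamma\in(0,1/8]$ in Step 3.

The states are a waiting state, decision states $z_1,\dots,z_L$, and absorbing states $\mathsf{good}$ and $\mathsf{bad}$. The process remains in the waiting state until it enters a decision state, if it ever does. Choose the initial distribution and the action-independent exit probabilities so that
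$$
\Pr(s_h=z_i)=\lambda/m\quad\text{for }h\le H_0,\ i\le L,
$$
with no later entries. This is possible because these probabilities sum to $\lambda\le1$.

Index the models by $\sigma\in\{\pm1\}^{H_0\times L}$. At $z_i$ in step $h\le H_0$, action $0$ leads to $\mathsf{good}$ with probability $1/2$. Action $1$ does so with probability $1/2+\sigma_{h,i}\gamma/v$. The remaining probability goes to $\mathsf{bad}$, as do all transitions from unreachable states. The only nonzero reward is $1/H$ at $\mathsf{good}$ in each step $h>H_0$. The models form a product class with at most $2^L$ kernels per step.

The behavior policy takes action $1$ with probability $1/C$ at decision states, and is uniform elsewhere. For any policy, the density ratio is at most $C$ at decision states and at most $2$ at the waiting state. From a decision state, any policy enters each absorbing state with probability at most $3/4$, and the behavior policy does so with probability at least $7/16$. Hence the state-action density ratio at absorbing states is less than $4\le C$.

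Positive gaps occur only at decision states, and they equal $\gamma$. Assumption 2 therefore holds if $\gamma\ge\alpha_0$, or if $\beta<\infty$ and $\lambda\le(\gamma/\alpha_0)^\beta$.

**Step 2: Testing.** Let $w_{h,i}$ be the probability that the output policy takes the wrong action given $s_h=z_i$. The law of the preceding history does not depend on $\sigma$. By (1),
$$
\mathrm{Sub}(\widehat\pi)=\frac{\lambda\gamma}m\sum_{h,i}w_{h,i}\le\lambda\gamma.
$$
We have $\mathsf D^2(\mathrm{Ber}(\frac12+\eta),\mathrm{Ber}(\frac12-\eta))=2-2\sqrt{1-4\eta^2}\le8\eta^2$. Put $\varepsilon^2=CHL/N$. If two sign vectors differ in one coordinate, their dataset laws satisfy
$$
\mathsf D^2\le N\cdot\frac\lambda{mC}\cdot32\gamma^2\le\frac{96\lambda\gamma^2}{\varepsilon^2}.
$$
Suppose $\lambda\gamma^2\le(\varepsilon/20)^2$. The total variation distance is then at most $1/2$, so the two expectations of the corresponding $w_{h,i}$ sum to at least $1/2$.

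Averaging over $\sigma$ gives a model with $\mathbb E\,\mathrm{Sub}(\widehat\pi)\ge\lambda\gamma/4$. Since $\mathrm{Sub}(\widehat\pi)\le\lambda\gamma$, this model satisfies $\Pr(\mathrm{Sub}(\widehat\pi)\ge\lambda\gamma/8)\ge1/7$.

**Step 3: Parameters.** Let $y=\varepsilon/(20\alpha_0)$. If $y\ge1$, take $\lambda=1$ and $\gamma=\min\{\varepsilon/20,1/8\}\ge\alpha_0$. If $y<1$, take
$$
\gamma=\alpha_0y^{2/(\beta+2)},\qquad\lambda=y^{2\beta/(\beta+2)}.
$$
In both cases the margin condition holds, $\lambda\gamma^2\le(\varepsilon/20)^2$, and $\lambda\gamma\ge\Psi(\varepsilon)/400$. ∎

### C.2 Proof of Proposition 1

Let $\eta=1/(8\sqrt N)$ and $p=\eta/4$. There are two states $s,z$, with $\rho(z)=p$. For $i,j\in\{0,1\}$, define $M^{ij}$ as follows.

- At $s$, action $i$ pays $\mathrm{Ber}(1/2-j\eta)$ and the other action pays $0$.
- At $z$, action $0$ pays $1/2$ and action $1$ pays $j$.

The behavior policy is uniform at $s$ and takes action $0$ at $z$. Choose $i$ with $x_0:=\pi_{\mathrm{ref}}(i\mid s)\le1/2$, and let the true model be $M^{i0}$. Its gaps equal $1/2$, and $C^\star\le2$.

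Except with probability $0.8^N<0.11$, the data contain reward $1$ at $(s,i)$. This eliminates both models with first index $1-i$.

The dataset laws under $M^{i0}$ and $M^{i1}$ have total variation distance at most $\sqrt{2N}\eta<0.18$. The event that the likelihood of $M^{i1}$ is less than half that of $M^{i0}$ has probability at most twice this distance. Thus, with probability at least $1/2$,
$$
\{M^{i1}\}\subseteq\mathcal V\subseteq\{M^{i0},M^{i1}\}.
$$

Write $x=\pi(i\mid s)$, $y=\pi(1\mid z)$ and $y_0=\pi_{\mathrm{ref}}(1\mid z)$. The relative value in $M^{ij}$ is
$$
\varphi_j(x,y)=(1-p)(x-x_0)(\tfrac12-j\eta)+p(y-y_0)(j-\tfrac12).
$$
Omitting the reference amounts to setting $x_0=y_0=0$ and adding a common constant.

Both functions increase strictly in $x$, so the maximizer has $x=1$. At $x=1$ we have $\varphi_1-\varphi_0\le-\eta/4+p=0$. The objective therefore equals $\varphi_1$, which increases strictly in $y$. The maximizer has $y=1$, and its true suboptimality is $p/2=1/(64\sqrt N)$. ∎

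### C.3 Proof of Proposition 2

Let $p=1/(2\sqrt N)$. At the initial state, action $a\in\{0,1\}$ pays $\frac12\mathrm{Ber}(q_a)$. Independently of the reward, it leads to $z_a$ with probability $p$, and otherwise to a state with zero rewards. At $z_a$, action $0$ pays $1/4$ and action $1$ pays $v_a$. In model $i\in\{0,1\}$, set
$$
(q_i,v_i)=\big(\tfrac12,0\big),\qquad(q_{1-i},v_{1-i})=\big(\tfrac{1-p}2,\tfrac12\big).
$$
Both initial actions have optimal Q-value $(1+p)/4$, and all positive gaps equal $1/4$. The behavior policy is uniform at the first step and takes action $0$ at the second. It covers the optimal policy that plays $i$ and then $0$, with density ratio $2$.

Run the output policy conditionally on reaching $z_{a_1}$, and set $\widehat i=a_1\oplus a_2$. In model $i$, the expected suboptimality is $(p/4)\Pr(\widehat i\ne i)$.

The two dataset laws have total variation distance at most $\sqrt{Np^2}=1/2$. The first reward of the additional run adds at most $p/2\le1/4$. The two error probabilities therefore sum to at least $1/4$. One model has expected suboptimality at least $p/32=1/(64\sqrt N)$. ∎

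## D Proof of Theorem 4

Set
$$
m=\lceil20\sqrt N\rceil,\qquad\omega=\frac1{2(m+2)},\qquad\eta=\frac{4\omega}3,\qquad I=50H(N+1)^2.
$$
An instance is indexed by $\theta\in[m]$ and by signs $\xi_h(i)\in\{\pm1\}$ for $2\le h\le H-1$ and $i\in[I]$.

**Step 1: Construction.** There is one initial state, which has type $+$. In steps $2,\dots,H-1$, the states are pairs $(i,c)\in[I]\times\{\pm1\}$. The type of $(i,c)$ is $c\,\xi_h(i)$.

In every step $h<H$, action $a\in\{0,1\}$ pays $a/3$. For $h\le H-2$, action $1$ preserves the type and action $0$ replaces it by a fair random sign. The next state is uniform among the states of the resulting type.

In step $H-1$, a state of type $\pm$ moves according to $p_\theta^\pm$, regardless of the action. The following table defines these distributions and functions $f^g$, $g\in[m]$, on the last layer. Here $j$ ranges over $[m]$.

| State | $p_\theta^+$ | $p_\theta^-$ | $f^g(\cdot,0)$ | $f^g(\cdot,1)$ |
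|---|---|---|---|---|
| $A_j$ | $\omega(\frac1m+\mathbf 1_{j=\theta})$ | $\omega(\frac1m+\mathbf 1_{j\ne\theta})$ | $\frac13$ | $\frac23\mathbf 1_{j\ne g}$ |
| $B_j$ | $\omega\mathbf 1_{j\ne\theta}$ | $\omega\mathbf 1_{j=\theta}$ | $\frac13+\frac23\mathbf 1_{j=g}$ | $\frac23$ |
| $Y_+$ | $\omega$ | $0$ | $0$ | $\frac13$ |
| $Y_-$ | $0$ | $\omega$ | $0$ | $1$ |
| $x\in\{\pm1\}^m$ | $2^{-m}\mathbf 1_{x_\theta=1}$ | $2^{-m}\mathbf 1_{x_\theta=-1}$ | $0$ | $\frac12+\eta x_g$ |

For each sign, the first four rows have total mass $\omega(m+2)=1/2$, and so does the last row. The final reward is Bernoulli with mean $f^\theta(s,a)$. The average $\bar p=(p_\theta^++p_\theta^-)/2$ does not depend on $\theta$, and $\bar p(A_j)=\omega(m+2)/(2m)$.

The behavior policy is uniform before step $H$. At each $A_j$ it takes action $1$ with probability $1/(m+2)$. At all other last-layer states it takes action $1$.

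Let $\pi^k$ take action $0$ at $A_k$ and $B_k$, and action $1$ everywhere else. On the last layer, $\pi^k$ is greedy for $f^k$. Put $\Pi=\{\pi^k:k\in[m]\}$ and $\mathcal F_H=\{f^g:g\in[m]\}$.

**Step 2: Completeness and gaps.** Fix $g,k$ and let $v(s)=f^g(s,\pi^k(s))$. We show that $v$ has the same mean under $p_\theta^+$ and $p_\theta^-$.

The policy $\pi^k$ takes the same action at $A_j$ and $B_j$. For either action, the table gives $v(B_j)-v(A_j)=\frac23\mathbf 1_{j=g}$. Moreover,
$$
(p_\theta^+-p_\theta^-)(B_j)=-(p_\theta^+-p_\theta^-)(A_j)=\omega(1-2\cdot\mathbf 1_{j=\theta}).
$$
Adding the contributions of the $A$ and $B$ states, the $Y$ states and the cube gives
$$
\mathbb E_{p_\theta^+}v-\mathbb E_{p_\theta^-}v=\frac{2\omega}3(1-2\cdot\mathbf 1_{g=\theta})-\frac{2\omega}3+\eta\mathbf 1_{g=\theta}=0.
$$
By symmetry under permutations of $[m]$, the common mean depends only on which of $\theta,g,k$ are equal. It therefore belongs to a fixed set $\Gamma$ of at most five numbers. For $h<H$, define
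$$
\mathcal F_h=\Big\{(s,a)\mapsto\frac{a+H-1-h}3+\gamma:\ \gamma\in\Gamma\Big\}.
$$

We now check Assumption 3.

- The backup of zero at step $H$ is $f^\theta\in\mathcal F_H$.
- The equality of means gives $\mathcal T_{H-1}^{\pi^k}f^g\in\mathcal F_{H-1}$, and $\mathcal T_{H-1}f^g=\mathcal T_{H-1}^{\pi^g}f^g$.
- For $h<H-1$, functions in $\mathcal F_{h+1}$ do not depend on the state. They are maximized by action $1$, which every $\pi^k$ takes. Their backups therefore lie in $\mathcal F_h$.

In particular, $Q_h^\star\in\mathcal F_h$, so action $1$ is optimal with gap $1/3$ before step $H$. On the last layer, the table and $\eta\le1/6$ give gaps of at least $1/3$. The optimal policy is $\pi^\theta$.

**Step 3: Coverage.** Before step $H$, the optimal policy is uniformly distributed on states of type $+$ and takes action $1$. Under the behavior policy, the type is $+$ with probability at least $1/2$, the state is uniform given its type, and the action is uniform. The density ratio is at most $4$.

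In step $H-1$, each type has behavior probability at least $1/4$. Hence the behavior law of $s_H$ is at least $\bar p/2$. Writing $b$ for the behavior policy, we claim that
$$
p_\theta^+(s)\le2\bar p(s)\,b(\pi^\theta(s)\mid s).
$$
At $A_j$ with $j\ne\theta$, both sides equal $\omega/m$. At $A_\theta$, both equal $\omega(m+1)/m$. At $B_\theta$, the left side is zero. At every other state, $b$ takes the optimal action and $p_\theta^+\le2\bar p$. The density ratio at step $H$ is therefore also at most $4$.

**Step 4: Reduction to identifying $\theta$.** Let $z=(s_1,\dots,s_{H-1})$ be a fresh path generated by always taking action $1$. For a policy $\pi$, let $w(z)$ be the probability that it takes action $1$ throughout this path. Let $q_j(z)$ be its probability of taking action $0$ at $A_j$ after this history. Define
$$
\Lambda_\theta(\pi,z)=1-q_\theta(z)+\frac1m\sum_{j\ne\theta}q_j(z)\in[0,2].
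$$
Taking action $0$ before step $H$ costs $1/3$. If the policy never does so, then $s_H\sim p_\theta^+$, and a wrong action at any $A_j$ costs $1/3$. By (1) and $\omega\Lambda_\theta\le1$,
$$
\mathrm{Sub}(\pi)\ge\frac13\mathbb E_z\big[1-w(z)+w(z)\,\omega\Lambda_\theta(\pi,z)\big]\ge\frac\omega3\,\mathbb E_z\Lambda_\theta(\pi,z).\tag{5}
$$

**Step 5: The observations reveal little about $\theta$.** Draw the signs $\xi_h(i)$ independently and uniformly. Let $\mathbb Q_\theta$ be the resulting joint law of $(\mathcal D,z)$. We modify this law in three stages.

First, use a fresh independent sign in place of $\xi_h(i)$ for each of the $N+1$ paths at each step. The indices $i$ are i.i.d. uniform. The two experiments can therefore be coupled to agree unless two paths share an index at the same step. This has probability at most $H(N+1)^2/(2I)=0.01$. After the modification, the observed pairs $(i,c)$ are i.i.d. uniform and independent of the actions, types and last-layer observations.

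Second, consider each data trajectory whose first $H-2$ actions all equal $1$. Replace its type at step $H-1$ by a fair sign before drawing $s_H$. Such a trajectory exists with probability at most $N2^{-(H-2)}\le0.01$. The final types of the data trajectories are now fair signs independent of the earlier actions. Hence the last-layer observations are i.i.d., are independent of all earlier observations and of $z$, and have $s_H\sim\bar p$.

Only the final rewards still depend on $\theta$. They do so at $(A_\theta,1)$, which has probability $\omega/(2m)$, and on the cube, which has probability $1/2$. In the third stage, replace their means by $2/3$ and $1/2$, respectively. The squared Hellinger distance per sample is at most
$$
2\cdot\frac\omega{2m}+\frac12\cdot4\eta^2\le\frac2{m^2}.
$$
This stage costs at most $\sqrt{2N}/m<0.08$ in total variation.

The final law $\mathbb Q_0$ does not depend on $\theta$, and $\mathrm{TV}(\mathbb Q_\theta,\mathbb Q_0)\le0.1$ for every $\theta$.

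**Step 6: Conclusion.** For every $\pi$ and $z$,
$$
\frac1m\sum_\theta\Lambda_\theta(\pi,z)=1-\frac1{m^2}\sum_jq_j(z)\ge0.95.
$$
The variable $\Lambda_\theta(\widehat\pi,z)$ lies in $[0,2]$ and is a function of $(\mathcal D,z)$ and the learner's independent randomness. Changing $\mathbb Q_\theta$ to $\mathbb Q_0$ therefore changes its expectation by at most $0.2$. Averaging (5) over $\theta$ and $\xi$ gives
$$
\mathbb E\,\mathrm{Sub}(\widehat\pi)\ge\frac\omega3(0.95-0.2)=\frac1{8(m+2)}\ge\frac1{200\sqrt N},
$$
where we used $m+2\le23\sqrt N$. Some instance $(\theta,\xi)$ has expected suboptimality at least this average. ∎
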